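# Locating facilities in tree networks against an unknown interdiction budget

Claude

*Autonomous unpublished manuscript*

**Abstract** An interdictor removes $r$ edges of a tree to disconnect as many nodes as possible from a set of facilities. The best placement of $p$ facilities depends on $r$, which the locator may not know. We ask how many facilities make up for this ignorance. A placement is *$p$-universal* if, for every budget $r$, it loses no more nodes than the best $p$ facilities chosen with knowledge of $r$. Node weights and interdiction costs are unit throughout. We show that every tree of maximum degree at most $\Delta\ge2$ has a $p$-universal placement of size $O(p\log\Delta)$, computable in polynomial time. For trees with at most $n$ nodes, the worst-case size is

$$(1+o(1))\,\gamma(1-\gamma)\,p\ln(n/p),\qquad \gamma=\min\Big\{\frac12,\frac{\ln\Delta}{\ln(n/p)}\Big\},$$

as $p$, $\Delta$ and $n/p$ tend to infinity. Without a degree bound, this is $(\frac14+o(1))\,p\ln(n/p)$. If the loss may exceed the optimum by a factor $1+\varepsilon$ with $\varepsilon\le\frac12$, the worst-case size over all trees is $\Theta(p\log(1/\varepsilon))$. In contrast, for $p\ge2$, graphs of treewidth two may require $\Omega(\sqrt{pn})$ facilities to be $p$-universal.

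**Keywords** Network interdiction · Network location · Simultaneous optimization · Trees

**Mathematics Subject Classification** 90C27 · 90B80 · 90C35 · 05C05

## 1 Introduction

Classical location models take the underlying network for granted (see Laporte et al. 2015). Interdiction models add an opponent who damages it subject to a budget (see Smith and Song 2020). This budget is usually part of the input. However, facilities are built long before an attack, and the strength of the attacker is hard to predict.

In this article, we study the reachability model of Fröhlich and Ruzika (2022) from the viewpoint of a locator who does not know the budget. Given a tree and a set of facilities, the interdictor removes $r$ edges to maximize the number of nodes that can no longer reach a facility. In general, no set of $p$ facilities is optimal for all $r$. Combining one optimal set per budget would work, but there may be on the order of $n$ budgets to consider. How many facilities are really needed to match the optimal $p$ facilities for every budget at once? To the best of our knowledge, this question has not been studied.

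Fröhlich and Ruzika (2022) solve the interdictor's problem on trees in polynomial time, and they suggest the locator's problem for a given budget as a research topic. With a covering objective on general graphs, these problems are NP-complete and $\Sigma_2^p$-complete, respectively (Fröhlich and Ruzika 2021). Leiß et al. (2023) treat a median objective on trees, with the interdictor moving first. Related placement problems include detection sets for a given number of failures (Kleinberg 2004) and simultaneous source location for given edge capacities (Andreev et al. 2009; Henzinger et al. 2023).

The closest work in spirit concerns solutions that are good for many objectives. Kumar and Kleinberg (2006) and Goel and Meyerson (2006) open logarithmically more facilities to approximate a family of distance objectives simultaneously; see also Gupta et al. (2023). Mettu and Plaxton (2003) construct one ordering of facilities that serves every $p$, and Alghouass et al. (2026) construct schedules that are oblivious to an uncertainty budget. These guarantees hold up to a factor in the objective value. Our main guarantee is exact, and we determine the leading constant in the number of facilities.

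Our contribution is as follows, for unit weights and costs. We compute a universal placement with $O(p\log\Delta)$ facilities, so the overhead is constant on trees of bounded degree (Theorem 1). One ordering of the nodes achieves this for all $p$ (Corollary 1). For large $p$, $\Delta$ and $n/p$, we determine the worst-case overhead asymptotically (Theorem 5). It grows with $\Delta$ until $\Delta=\sqrt{n/p}$, and then stays at $\frac14\ln(n/p)$. We also give tight bounds for $(1+\varepsilon)$-approximate placements (Theorem 2 and Corollary 2), and show that the overhead is polynomial for treewidth two (Proposition 1).

Several ingredients are borrowed. The Lagrangian relaxation of the interdictor's problem appears in Hayrapetyan et al. (2005). Bottom-up splitting of trees is standard (cf. Kundu and Misra 1977). Treating concave functions scale by scale through the functions $\min\{\lambda,\cdot\}$ is familiar from Goel and Estrin (2005) and from interpolation theory (Brudnyi and Krugljak 1991).

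Section 2 states the problem. The algorithms are developed in Sect. 3 and the lower bounds in Sect. 4. Section 5 concludes.

## 2 Definitions and problem setup

Let $T=(V,E)$ be a tree with at most $n$ nodes and maximum degree at most $\Delta\ge2$. Let $p$ be an integer with $1\le p\le|V|$ and $p<n$. A *$p$-set* is a set of exactly $p$ nodes. For $U\subseteq V$, let $\delta(U)$ be the set of *boundary edges*, i.e., edges with exactly one endpoint in $U$. We write $x^+=\max\{x,0\}$.

For a nonempty set $S$ of facilities and an integer budget $r\ge0$, the optimal value of the interdictor is

$$f(S,r):=\max\{|U| : U\subseteq V\setminus S,\ |\delta(U)|\le r\}.$$

The number of nodes that remain reachable, including the facilities, is

$$g(S,r):=|V|-f(S,r)=\min\{|W| : S\subseteq W\subseteq V,\ |\delta(W)|\le r\}.$$

**Definition 1** A nonempty set $S\subseteq V$ is *$p$-universal* if $f(S,r)\le f(S',r)$ for every budget $r$ and every $p$-set $S'$.

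**Problem 1**

Input: A tree $T$ and a number $p$

Task: Find a small $p$-universal set.

***Example 1*** Consider a path with $4m+2$ nodes, $m\ge1$, and $p=2$. For $r=1$, the only optimal choice consists of the two end nodes. It loses all $4m$ customers for $r=2$. Facilities at positions $m+1$ and $3m+2$ lose only $2m$ customers for $r=2$. Hence no set of two nodes is 2-universal.

Let $\mathrm{univ}(n,p,\Delta)$ be the maximum, over all trees as above, of the size of a smallest $p$-universal set. Considering $r=|E|$ shows that it is at least $p$. Our bounds use the parameters

$$N:=\frac np,\qquad \gamma:=\min\Big\{\frac12,\frac{\ln\Delta}{\ln N}\Big\},\qquad L:=\gamma(1-\gamma)\ln N.$$

They satisfy

$$N^\gamma=\min\{\Delta,\sqrt N\}\qquad\text{and}\qquad L\le\gamma\ln N\le2L. \tag{1}$$

All constants hidden in asymptotic notation are absolute.

## 3 Algorithmic approach

We first replace the budget by a price per edge. At a fixed price, the value of a placement is nearly additive over its facilities. A core of $O(p)$ facilities then deals with high prices, where the error in this approximation matters most. The remaining facilities are chosen by ranking the nodes or, for the sharp bound, by a linear program.

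Root $T$ arbitrarily. Let $T_v$ be the node set of the subtree rooted at $v$, let $s(v):=|T_v|$, and let $\mathrm{ch}(v)$ be the set of children of $v$.

### 3.1 Pricing the interdiction budget

For a *price* $\lambda>0$, put

$$F_\lambda(S):=\min_{W\supseteq S}\big(|W|+\lambda|\delta(W)|\big).$$

For nonempty $S$, this means

$$F_\lambda(S)=\min_{r\ge0}\big(g(S,r)+\lambda r\big). \tag{2}$$

**Definition 2** The *effective degree* of $v$ at price $\lambda$ is

$$\psi_v(\lambda):=\frac1\lambda\Big(1+\sum_{w\in\mathrm{ch}(v)}\min\{\lambda,s(w)\}\Big).$$

A branch thus counts fully if it is worth cutting off, and proportionally otherwise. The function $\psi_v$ is nonincreasing, $\lambda\psi_v(\lambda)$ is nondecreasing, and $\psi_v(\lambda)\le\Delta+1$ for $\lambda\ge1$.

**Lemma 1** *If $Y\subseteq S$, then $F_\lambda(S)\ge\lambda\sum_{v\in Y}(\psi_v(\lambda)-1)$.*

***Proof*** Let $e_v:=\lambda\psi_v(\lambda)-\min\{\lambda,s(v)\}$. Then $e_v\ge\lambda(\psi_v(\lambda)-1)$. Also $e_v\ge0$, since $s(v)=1+\sum_{w\in\mathrm{ch}(v)}s(w)$.

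Let $W\supseteq S$. In $\sum_{v\in W}e_v$, the term $\min\{\lambda,s(w)\}$ cancels whenever both $w$ and its parent lie in $W$. The remaining positive terms are one for each node of $W$ and at most $\lambda$ for each boundary edge. Hence $\sum_{v\in Y}e_v\le\sum_{v\in W}e_v\le|W|+\lambda|\delta(W)|$. □

Given a $p$-set $S'$, list the values $s(w)$ of all children $w$ of nodes of $S'$ as $s_1\ge s_2\ge\cdots$, followed by zeros. For $r\ge p$, define the integer $\lambda(S',r):=s_{r-p+1}$.

**Lemma 2** *Let $r\ge p$ and $\lambda=\lambda(S',r)$. If $\lambda=0$, then $g(S',r)=p$. Otherwise,*

$$g(S',r)+\lambda r\le\lambda\sum_{v\in S'}(\psi_v(\lambda)+1).$$

***Proof*** Remove the at most $p$ edges joining nodes of $S'$ to their parents, and the edges to the first $r-p$ children in the list. At most $p+\sum_{i>r-p}s_i$ nodes remain reachable. This proves the first claim. For the second, note that $\sum_i\min\{\lambda,s_i\}=\lambda(r-p)+\sum_{i>r-p}s_i$. □

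**Definition 3** A set $S$ *secures* the price $\lambda$ if $F_\lambda(S)\ge\lambda\sum_{v\in S'}(\psi_v(\lambda)+1)$ for every $p$-set $S'$.

### 3.2 A core of $O(p)$ facilities

To *split* a rooted tree with threshold $x\ge0$, repeat the following step while more than $x$ nodes remain. Choose a deepest node whose current subtree has more than $x$ nodes, mark it, and delete this subtree. The deleted sets are called *pieces*. They are disjoint and connected, and each has more than $x$ nodes. Removing only the marked nodes from the original tree leaves components with at most $x$ nodes.

**Lemma 3** (Core) *One can compute in polynomial time a set $S_0$ with $p\le|S_0|=O(p)$ and a number $\nu\in[0,N]$ such that the following hold for every $S\supseteq S_0$ and every $p$-set $S'$.*

(a) *$f(S,r)\le f(S',r)$ if $r<\max\{p,2\}$, and also if $r\ge p$ and $\lambda(S',r)>\nu$.*

(b) *$F_\lambda(S)\ge F_\lambda(S\cap S')+5p\lambda$ for $0<\lambda\le\nu$.*

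(c) *If $v\notin S$ and $1\le\lambda\le\nu$, then $\psi_v(\lambda)\le1+\min\{\Delta,N\}$ and $\lambda\psi_v(\lambda)\le10\nu$.*

(d) *$f(S',r)\ge p\nu$ for $r\ge\max\{p,2\}$.*

***Proof*** *Construction.* Let $\mu\ge0$ be the smallest integer for which splitting $T$ with threshold $\mu$ marks at most $12p$ nodes, and let $X$ be the set of marked nodes. If $\mu=0$, then $|V|\le12p$, and we take $S_0=V$ and $\nu=0$. So let $\mu\ge1$.

Threshold $\mu-1$ produces more than $12p$ pieces with at least $\mu$ nodes each. Thus $12p\mu<|V|$, which gives $\mu\le N$ and $X\ne\emptyset$. Contract each of these pieces, and also the leftover nodes, if any. A tree with $m\ge2$ nodes has at most $m/2-1$ nodes of degree three or more. Hence at least $6p$ of the pieces have at most two boundary edges.

Call a component of $T-X$ *pendant* if it equals some $T_w$. A pendant component has one boundary edge. Every other component contains the parent of a node of $X$, so there are at most $12p$ others. List the pendant components as $B_1,B_2,\dots$ by nonincreasing size. Let $\beta:=|B_{7p}|$, with $\beta:=0$ if $B_{7p}$ does not exist.

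- If $\beta>\mu/3$, let $\nu:=\beta/3$ and $\mathcal P:=\{B_1,\dots,B_{6p}\}$.
- Otherwise, let $\nu:=\mu/3$, and let $\mathcal P$ consist of $6p$ of the above pieces with at most two boundary edges.

In both cases $\mu/9\le\nu\le\mu/3$. The family $\mathcal P$ consists of $6p$ disjoint connected sets, each with at least $3\nu$ nodes and at most two boundary edges. At least $5p$ of them avoid $S'$.

Split every non-pendant component, and every $B_i$ with $i\le7p$, with threshold $\nu$. This marks at most nine nodes in each. Let $X'$ consist of $X$ and these nodes. The components of $T-X'$ with more than $\nu$ nodes are $B_{7p+1},\dots,B_{7p+b}$ for some $b\ge0$. If $b>0$, we are in the first case above. In particular, every connected subset of a member of $\mathcal P$ that avoids $X'$ has at most $\nu$ nodes.

Call $v$ *$\theta$-minimal* if $s(v)>\theta$ and $s(w)\le\theta$ for all $w\in\mathrm{ch}(v)$. Fix the smallest integer $\theta\ge0$ for which there are at most $p$ such nodes. Let $S_0$ consist of

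- the set $X'$, the root, the $\theta$-minimal nodes, and an arbitrary $p$-set;
- all nodes of degree at least $N$, of which there are at most $2p$;
- all nodes with two or more children whose subtrees meet $X$, of which there are fewer than $|X|$.

Then $p\le|S_0|=O(p)$.

*Proof of (a).* The case $r=0$ is trivial. Let $r=1$. A nonempty set avoiding $S$ with one boundary edge is a subtree $T_w$ without a $\theta$-minimal node, so $f(S,1)\le\theta$. If $\theta\ge1$, there are more than $p$ nodes that are $(\theta-1)$-minimal. Their subtrees are disjoint, so one of them avoids $S'$. Hence $f(S',1)\ge\theta$.

Let $r\ge2$. A set avoiding $S$ with at most $r$ boundary edges has at most $r$ components. Therefore

$$f(S,r)\le\sum_{i=1}^{\min\{r,b\}}|B_{7p+i}|+(r-b)^+\nu. \tag{3}$$

If $b>0$, at least $b$ of the sets $B_{6p+1},\dots,B_{7p+b}$ avoid $S'$. Let $A_1,\dots,A_b$ be the first $b$ of these. They satisfy $|A_i|\ge|B_{7p+i}|$ and are disjoint from the members of $\mathcal P$. If $r\le b$, cutting off $A_1,\dots,A_r$ matches (3).

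Otherwise, cut off all $A_i$ and put $j:=r-b$. It remains to disconnect $j\nu$ further nodes from $S'$ with $j$ edges.

If $j=1$, then $b>0$, so the members of $\mathcal P$ are pendant. Cut off one that avoids $S'$.

If $2\le j\le4p$, cut off $\lfloor j/2\rfloor$ members avoiding $S'$. This suffices because $3\lfloor j/2\rfloor\ge j$.

If $j>4p$, first cut off $2p$ members avoiding $S'$. This uses at most $4p$ edges and gains at least $6p\nu$ nodes. As $r\ge\max\{p,2\}$, the hypothesis gives $\lambda(S',r)>\nu$. So more than $r-p$ children $w$ of nodes of $S'$ have $s(w)>\nu$. At most $p$ of their subtrees meet $S'$, because a topmost node of $S'$ in $T_w$ determines $w$. The other subtrees are distinct components of $T-S'$.

Each of the $b+2p$ sets cut off so far is connected and avoids $S'$, so it meets at most one of these components. At least $r-2p-(b+2p)=j-4p$ of them are therefore untouched. Cutting off $j-4p$ of these gains at least $(j-4p)\nu$ nodes, as required.

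*Proof of (b).* Let $W\supseteq S$ attain $F_\lambda(S)$. For $P\in\mathcal P$, let $j_P$ be the number of edges of $\delta(W)$ with both endpoints in $P$. Every component of $T[P\setminus W]$ has at most $\nu<|P|$ nodes, so it is incident to one of these edges. There are thus at most $j_P$ such components, and $|W\cap P|\ge(3-j_P)\nu$. Since $\lambda\le\nu$, it follows that

$$|W\cap P|+\lambda j_P\ge3\lambda.$$

Delete from $W$ the nodes of $5p$ members of $\mathcal P$ that avoid $S'$. The resulting set contains $S\cap S'$. Each such member $P$ removes $|W\cap P|$ nodes and $j_P$ boundary edges, and creates at most two boundary edges. So the objective value drops by at least $5p\lambda$.

*Proof of (c).* The first bound holds because $\deg(v)\le\min\{\Delta,N\}$. For the second, the node $v$ and its child subtrees that avoid $X$ lie in one component of $T-X$. At most one other child exists. Hence $\lambda\psi_v(\lambda)\le\mu+\lambda\le10\nu$.

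*Proof of (d).* Cut off $\min\{\lfloor r/2\rfloor,5p\}\ge p/3$ members of $\mathcal P$ that avoid $S'$. □

**Lemma 4** *If $S\supseteq S_0$ secures every integer price in $[1,\nu]$, then $S$ is $p$-universal.*

***Proof*** By Lemma 3(a), we may assume $r\ge p$ and $\lambda:=\lambda(S',r)\le\nu$. If $\lambda=0$, then $g(S',r)=p\le|S|\le g(S,r)$. Otherwise, (2), Definition 3 and Lemma 2 give $g(S,r)\ge F_\lambda(S)-\lambda r\ge g(S',r)$. □

### 3.3 Securing prices by ranking

For a given set $S$, let $\tau(\lambda):=\max_{v\notin S}\psi_v(\lambda)$, with $\tau(\lambda):=0$ if $S=V$.

**Lemma 5** *Let $S\supseteq S_0$ and $1\le\lambda\le\nu$. Then $S$ secures $\lambda$ if $\tau(\lambda)<4$, and also if $S$ contains $6p$ nodes of effective degree at least $\tau(\lambda)/2$.*

***Proof*** We omit the argument $\lambda$. Every $p$-set $S'$ satisfies

$$\sum_{v\in S'}(\psi_v+1)\le\sum_{v\in S\cap S'}(\psi_v-1)+p\max\{2,\tau+1\}. \tag{4}$$

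If $\tau<4$, the right-hand side is at most $F_\lambda(S\cap S')/\lambda+5p$ by Lemma 1. Now apply Lemma 3(b).

If $\tau\ge4$, choose $5p$ of the given nodes outside $S'$. Apply Lemma 1 to these nodes together with $S\cap S'$, and use $5(\tau/2-1)\ge\tau+1$. □

Let $J:=\lfloor\log_2(1+\min\{\Delta,N\})\rfloor$. By (1), $J\le1+6L$. By Lemma 3(c), if $1\le\lambda\le\nu$ and $\tau(\lambda)\ge4$, there is a unique $j\in\{2,\dots,J\}$ with $2^j\le\tau(\lambda)<2^{j+1}$. We call it the *level* of $\lambda$.

For each $j$, order the nodes by the largest integer $\lambda\ge1$ with $\psi_v(\lambda)\ge2^j$, from high to low. Nodes without such a $\lambda$ come last. As the functions $\psi_v$ are nonincreasing, this *$j$-ranking* has the following property.

(R) If a node has effective degree at least $2^j$ at some integer price, then so does every node ranked before it.

Let $Y_j$ consist of the first $6p$ nodes of the $j$-ranking. Here and below, we take all available nodes if there are too few.

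**Theorem 1** *The set $S=S_0\cup Y_2\cup\dots\cup Y_J$ is $p$-universal. It is computable in polynomial time and has size $O(p(1+L))$, which is $O(p\log\Delta)$.*

***Proof*** Let $\lambda\in[1,\nu]$ be an integer with $\tau(\lambda)\ge4$ and level $j$. Some node outside $Y_j$ has effective degree at least $2^j$. By (R), so do all $6p$ nodes of $Y_j$, and $2^j>\tau(\lambda)/2$. Lemmas 5 and 4 complete the proof. □

The locator need not know $p$ either.

**Corollary 1** *One can compute in polynomial time an ordering of $V$ in which, for every $p$, the first $O(p\log\Delta)$ nodes form a $p$-universal set.*

***Proof*** List the sets of Theorem 1 for $p=1,2,4,\dots$, omitting repeated nodes, and append the remaining nodes. A superset of a $p'$-universal set is $p$-universal for all $p\le p'$, and the size bounds form a geometric series. □

Ranking by $\lambda\psi_v(\lambda)$ instead removes the dependence on $\Delta$, at the cost of a small error.

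**Theorem 2** *For $0<\varepsilon\le\frac12$, one can compute in polynomial time a set $S$ of size $O(p\log(1/\varepsilon))$ such that $f(S,r)\le(1+\varepsilon)f(S',r)$ for every budget $r$ and every $p$-set $S'$.*

***Proof*** For $i=0,\dots,\lceil\log_2(10/\varepsilon)\rceil$, put $t_i:=10\nu/2^i$. Order the nodes increasingly by the smallest integer $\lambda\ge1$ with $\lambda\psi_v(\lambda)\ge t_i$, placing nodes without such a $\lambda$ last. Let $S$ consist of $S_0$ and the first $6p$ nodes of each of these orders.

As in Lemma 4, it suffices to consider $r\ge\max\{p,2\}$ such that $\lambda:=\lambda(S',r)$ lies in $[1,\nu]$ and is not secured. Write $\tau=\tau(\lambda)$. Then $\tau\ge4$ by Lemma 5.

Suppose that $\lambda\tau\ge\varepsilon\nu$. By Lemma 3(c), some $t_i$ lies in $[\lambda\tau/2,\lambda\tau]$. Since $\lambda\psi_v(\lambda)$ is nondecreasing, the $6p$ nodes chosen for $t_i$ have effective degree at least $\tau/2$. This contradicts Lemma 5.

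Hence $\lambda\tau<\varepsilon\nu$. Inequality (4) and Lemmas 1 and 3(b) give

$$\lambda\sum_{v\in S'}(\psi_v(\lambda)+1)\le F_\lambda(S)+\varepsilon p\nu.$$

By (2) and Lemma 2, $f(S,r)\le f(S',r)+\varepsilon p\nu$. Now apply Lemma 3(d). □

### 3.4 The sharp bound by linear programming

Theorem 1 treats each level separately, although a facility contributes at all prices. The following linear program takes this into account. Let $\Psi(\lambda)$ be the sum of the $p$ largest values $\psi_v(\lambda)$, and let $\Lambda\subseteq[1,N]$ be finite.

$$\min\ \sum_{v\in V}x_v\qquad\text{s.t.}\qquad\sum_{v\in V}\psi_v(\lambda)x_v\ge\Psi(\lambda)-p\quad(\lambda\in\Lambda),\qquad0\le x\le1. \tag{5}$$

It is feasible, as $x\equiv1$ shows.

**Lemma 6** *The optimal value of (5) is at most $p(L+2)$.*

***Proof*** By duality, it suffices to bound

$$\Phi:=\sum_{\lambda\in\Lambda}y_\lambda(\Psi(\lambda)-p)-\sum_{v\in V}\Big(\sum_{\lambda\in\Lambda}y_\lambda\psi_v(\lambda)-1\Big)^+$$

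for every nonzero $y\ge0$. For $a>0$, define

$$u(a):=\sum_{\lambda\in\Lambda}y_\lambda\min\{1,a/\lambda\},\qquad h(a):=1/u(a).$$

The function $u$ is concave and nondecreasing, and it tends to $0$ as $a\to0$. So, like $\psi_v$, the function $h$ is nonincreasing while $ah(a)$ is nondecreasing.

Suppose that $\psi_v(a)>h(a)$ for some $a\in\Lambda$. These monotonicity properties give $\min\{\psi_v(\lambda),h(\lambda)\}\ge h(a)\min\{1,a/\lambda\}$ for all $\lambda$. Hence

$$\sum_\lambda y_\lambda\min\{\psi_v(\lambda),h(\lambda)\}\ge h(a)u(a)=1.$$

Whether or not such an $a$ exists, it follows that

$$\sum_\lambda y_\lambda(\psi_v(\lambda)-h(\lambda))^+\le\Big(\sum_\lambda y_\lambda\psi_v(\lambda)-1\Big)^+.$$

Moreover, $\psi_v(\lambda)\le\Delta+1$ implies

$$\Psi(\lambda)-p\le p\min\{\Delta,(h(\lambda)-1)^+\}+\sum_{v\in V}(\psi_v(\lambda)-h(\lambda))^+.$$

Combining the last two inequalities yields

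$$\Phi\le p\sum_{\lambda\in\Lambda}y_\lambda\min\{\Delta,(h(\lambda)-1)^+\}. \tag{6}$$

Prices with $u(\lambda)\ge1$ contribute nothing to this sum. The prices with $u(\lambda)\le1/\Delta$ form an initial segment of $\Lambda$. If $a$ is the largest of them, they contribute at most $\Delta\sum_{\lambda\le a}y_\lambda\le\Delta u(a)\le1$.

If other prices remain, let $a_1$ and $a_2$ be the smallest and largest of them. Consider $\alpha(a):=au'(a)/u(a)\in[0,1]$. At $\lambda\in\Lambda$, the derivative $u'$ drops by $y_\lambda/\lambda$, so $\alpha$ drops by $y_\lambda h(\lambda)$. Between these points $u$ is affine, so $a\alpha'(a)=\alpha(1-\alpha)$. The total drop exceeds the total increase by at most one. Thus

$$\sum_{a_1\le\lambda\le a_2}y_\lambda h(\lambda)\le1+\int_{a_1}^{a_2}\alpha(1-\alpha)\,\frac{da}a.$$

We have $\int_{a_1}^{a_2}da/a\le\ln N$ and $\int_{a_1}^{a_2}\alpha\,da/a=\ln(u(a_2)/u(a_1))\le\ln\Delta$. Also, $(\alpha-\gamma)^2\ge0$ gives $\alpha(1-\alpha)\le\gamma^2+(1-2\gamma)\alpha$. So the integral is at most

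$$\gamma^2\ln N+(1-2\gamma)\ln\Delta=L,$$

where equality holds because $\gamma=\frac12$ or $\ln\Delta=\gamma\ln N$. The sum in (6) is therefore at most $L+2$. □

To round with little loss, we need a small set $\Lambda$. Let $\Psi_j(\lambda)$ be the sum of the $p$ largest values $\min\{\psi_v(\lambda),2^{j+1}\}$.

**Algorithm 1:** Universal placement

**Input:** A tree $T$ and a number $p$, with $L\ge1$

**Output:** A $p$-universal set $S$

1. Compute $S_0$ and $\nu$, and set $k:=\lceil\max\{\sqrt p,\,p/L\}\rceil$. Note that $k\le p$.
2. For $j=2,\dots,J$, group the integers $\lambda\in[1,\nu]$ by the value $\lfloor\Psi_j(\lambda)/(k2^j)\rfloor$. Put the largest element of every group into $\Lambda$.
3. Let $S_1$ be the support of an optimal basic solution of (5).
4. For $j=2,\dots,J$, let $Z_j$ consist of the first $2k$ nodes of $V\setminus S_1$ in the $j$-ranking.
5. Let $j_0\ge2$ be the smallest integer with $k2^{j_0}\ge|S_1|+5p$.
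6. Return $S:=S_0\cup S_1\cup\bigcup_{j=2}^JZ_j\cup\bigcup_{2\le j<j_0}Y_j$.

**Lemma 7** *For $\lambda\in\Lambda$ and $2\le j\le J$, we have $\sum_{v\in S_1}\min\{\psi_v(\lambda),2^{j+1}\}\ge\Psi_j(\lambda)-p$.*

***Proof*** Let $\kappa:=2^{j+1}$ and $A:=\{v\in S_1:\psi_v(\lambda)>\kappa\}$. The claim is clear if $|A|\ge p$. Otherwise, some $p$-set $A'\supseteq A$ attains $\Psi_j(\lambda)$. By (5),

$$\sum_{v\in S_1}\psi_v(\lambda)\ge\sum_{v\in A'}\psi_v(\lambda)-p.$$

Subtracting $\sum_{v\in A}(\psi_v(\lambda)-\kappa)$ from both sides proves the claim. □

**Theorem 3** *A $p$-universal set of size at most $pL+O\big(\sqrt p\,L+p\log(L+2)\big)$ can be computed in polynomial time.*

***Proof*** For $L<1$, use Theorem 1. Otherwise, run Algorithm 1, which takes polynomial time.

*Size.* As $0\le\Psi_j\le p2^{j+1}$, we have $|\Lambda|\le J(2p/k+1)=O(\sqrt p\,L)$. A basic solution of (5) has at most $|\Lambda|$ fractional entries. By Lemma 6,

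$$|S_1|\le p(L+2)+O(\sqrt p\,L).$$

The sets $Z_j$ contain at most $2kJ=O(\sqrt p\,L+p)$ nodes in total. Finally, $k\ge p/L$ gives $2^{j_0}=O(L^2)$, so the sets $Y_j$ in Step 6 contain $O(p\log(L+2))$ nodes.

*Universality.* By Lemma 4, we must secure every integer $\lambda\in[1,\nu]$. If $\tau(\lambda)<4$, or if the level of $\lambda$ is below $j_0$, the proof of Theorem 1 applies. So let $\lambda$ have level $j\ge j_0$, and put $\kappa:=2^{j+1}$.

Step 2 provides $\lambda'\in\Lambda$ with $\lambda'\ge\lambda$ and $\Psi_j(\lambda')\ge\Psi_j(\lambda)-k2^j$. By monotonicity and Lemma 7,

$$\sum_{v\in S_1}\min\{\psi_v(\lambda),\kappa\}\ge\Psi_j(\lambda)-k2^j-p.$$

Some node outside $S$ has effective degree at least $2^j$ at price $\lambda$. By (R), $Z_j$ therefore consists of $2k$ such nodes, and none of them lies in $S_1$.

Let $S'$ be a $p$-set and $Q:=\{v\in S':\psi_v(\lambda)>\kappa\}$. Since $\tau(\lambda)<\kappa$, we have $Q\subseteq S$. Apply Lemma 1 to $Y:=S_1\cup Z_j\cup Q$, which has at most $|S_1|+3p$ nodes:

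$$\begin{aligned}
\frac{F_\lambda(S)}\lambda&\ge\sum_{v\in S_1\cup Z_j}\min\{\psi_v(\lambda),\kappa\}+\sum_{v\in Q}(\psi_v(\lambda)-\kappa)-|Y|\\
&\ge\Psi_j(\lambda)+\sum_{v\in Q}(\psi_v(\lambda)-\kappa)+k2^j-|S_1|-4p\\
&\ge\sum_{v\in S'}\psi_v(\lambda)+p.
\end{aligned}$$

The last step uses $j\ge j_0$. Thus $S$ secures $\lambda$. □

## 4 Lower bounds

The hard instances consist of spiders. A spider with few long legs is valuable at high prices, and one with many short legs at low prices. The bound also applies to a locator who is content with a constant fraction of the optimal number of reachable nodes.

**Theorem 4** *Let $L\ge6$. There is a tree with at most $n$ nodes and maximum degree at most $\Delta$ that has the following property. If $0<c\le1$ and $g(S,r)\ge c\,g(S',r)$ for every budget $r$ and every $p$-set $S'$, then*

$$|S|\ge c\,p\,\big(L-3\ln(L+1)-5\big).$$

***Proof*** Let $M:=\lceil L\rceil$ and $D:=N^\gamma/M^2$. By (1), $D\ge e^L/M^2>M$. For $z>0$, put

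$$\lambda_z:=\frac{N}{4M}\,z^{-1/\gamma}.$$

For $z\le D$, we have $\lambda_z\ge M^{2/\gamma}/(4M)\ge M$.

For each integer $d\in[M,D]$, take $p$ spiders, each consisting of a center and $d$ attached paths of $\lfloor\lambda_d\rfloor$ nodes, called legs. Join all centers by a path. The maximum degree is at most $D+2\le N^\gamma\le\Delta$. Since $1/\gamma\ge2$ and $\ln D\le2M$, the number of nodes is at most

$$p\sum_d2d\lambda_d\le\frac{pN}{2M}\sum_d\frac1d\le\frac{pN}{2M}\ln D\le n.$$

Fix a real $z\in[M,D]$, and let $S'$ consist of the $p$ centers with $\lfloor z\rfloor$ legs. Each of their legs has at least $\lambda_z-1$ nodes. For any $W\supseteq S'$, such a leg either lies in $W$ or contributes its own boundary edge. Hence

$$F_{\lambda_z}(S')\ge p(1-1/M)^2z\lambda_z.$$

The hypothesis and (2) give $F_{\lambda_z}(S)\ge cF_{\lambda_z}(S')$. Taking a union of minimizers shows that $F_\lambda(S)\le\sum_{v\in S}F_\lambda(\{v\})$. Therefore

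$$c\,p\,(1-1/M)^2\ln\frac DM\le\sum_{v\in S}\int_M^D\frac{F_{\lambda_z}(\{v\})}{z\lambda_z}\,\frac{dz}z. \tag{7}$$

Let $\lambda\ge1$. If $v$ lies on a leg, then $F_\lambda(\{v\})\le3\lambda$. If $v$ is a center with $d$ legs, choosing $W$ as $\{v\}$ or as its whole spider gives $F_\lambda(\{v\})\le3\lambda+d\min\{\lambda,\lambda_d\}$. So each integral in (7) is at most

$$\frac3M+\int_0^\infty\frac dz\min\Big\{1,\Big(\frac zd\Big)^{1/\gamma}\Big\}\frac{dz}z=\frac3M+\frac\gamma{1-\gamma}+1\le\frac{1+3/M}{1-\gamma}.$$

As $(1-\gamma)\ln(D/M)\ge L-3\ln M>0$, we obtain

$$|S|\ge c\,p\,(1-5/M)(L-3\ln M)\ge c\,p\,(L-3\ln(L+1)-5).\qquad\square$$

**Corollary 2** *For every $p$ and $0<\varepsilon\le\frac12$, some tree requires $\Omega(p\log(1/\varepsilon))$ facilities for the guarantee of Theorem 2.*

***Proof*** Let $N:=\lfloor1/(2\varepsilon)\rfloor$ and $\Delta:=n:=pN$. On a tree with at most $n$ nodes, the guarantee implies

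$$g(S,r)\ge g(S',r)-\varepsilon n\ge g(S',r)-p/2\ge g(S',r)/2.$$

For small $\varepsilon$, apply Theorem 4 with $c=\frac12$ and $L=\frac14\ln N$. For $\varepsilon$ bounded away from zero, the budget $r=|E|$ already gives $|S|\ge p/2$. □

Definition 1 applies to any connected graph, but the logarithmic bound fails already for treewidth two.

**Proposition 1** *For $p\ge2$ and $m\ge1$, there is a connected graph of treewidth two with at most $3pm^2$ nodes in which every $p$-universal set has at least $(p-1)m$ nodes.*

***Proof*** Start with a hub. A *gadget of order $d$* consists of a tip and $d$ middle nodes, each adjacent to the tip and to the hub. Add $p-1$ gadgets of each order $d\in\{m+1,\dots,2m\}$.

Fix $d$, and let $S'$ consist of the hub and the tips of order $d$. Let $U$ avoid $S'$ with $|\delta(U)|\le d$. A tip of order $d'$ in $U$ forces at least $d'>m$ boundary edges. So $U$ contains at most one tip, and its order satisfies $d'<d$. Every node of $U$ outside that gadget forces two further boundary edges. Hence $|U|\le d/2$ or $|U|\le d'+1+(d-d')/2<d+1$. This shows $f(S',d)\le d$.

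A placement that misses a gadget of order $d$ loses $d+1$ nodes to budget $d$. So a $p$-universal set meets all $(p-1)m$ gadgets. □

Finally, Theorems 1, 3 and 4 combine to give the answer for trees.

**Theorem 5** *For all $\Delta\ge2$ and $1\le p<n$, we have $\mathrm{univ}(n,p,\Delta)=\Theta(p(1+L))$ and*

$$L-O(\log(L+2))\le\frac{\mathrm{univ}(n,p,\Delta)}p\le L+O\Big(\frac L{\sqrt p}+\log(L+2)\Big).$$

*In particular, $\mathrm{univ}(n,p,\Delta)=(1+o(1))\,pL$ as $p$, $\Delta$ and $n/p$ tend to infinity. For $\Delta\ge\sqrt{n/p}$, this equals $(\frac14+o(1))\,p\ln(n/p)$.*

## 5 Conclusion

We determined how many facilities replace knowledge of the interdiction budget on a tree with unit weights and costs. A factor $O(\log\Delta)$ suffices to match every informed placement exactly. For large $p$, $\Delta$ and $n/p$, the worst-case factor is asymptotically $\gamma(1-\gamma)\ln(n/p)$. The algorithms run in polynomial time and do not solve the locator's problem for any individual budget.

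For fixed $p$, our bounds determine the overhead only up to a constant factor, and the exact leading constant remains open. Further research may also address the complexity of finding a smallest universal set in a given tree, non-uniform interdiction costs, or the worst-case overhead on general graphs.
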